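# A Sharp 7/6 Law for Hierarchies Formed Without Consent from Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which hierarchies arise when $n$ identical agents play the network formation game of Cisneros-Velarde and Bullo. Agents link without consent, pairs of agents are selected uniformly at random, and the initial network is sparse, for example empty or a tree. Suppose that the rewards of consecutive levels differ by at most $\lambda\ge1$ times the management cost. We prove that with high probability, from step $n^2$ on, every level with $m$ agents beneath it has at least $(m/\lambda)^{7/6}$ members, up to a power of $\log n$. For bounded $\lambda$ the network is therefore top-heavy. All but at most $n^{6/7+o(1)}$ agents share the highest level, and all but polylogarithmically many lie in the highest $(1+o(1))\log_{7/6}\log n$ levels. If the reward increments also exceed the reward per link by a fixed margin, then these bounds are attained from suitable initial networks of bounded degree. In that case the game has pyramidal equilibria with about $\sqrt n$ levels, but with high probability the dynamics does not select them.

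## 1 Introduction

Firms, armies and churches tend to have many members at the bottom and few at the top. A theory that derives hierarchy from individual incentives should therefore say what shape those incentives produce, and not only that ranks appear.

Cisneros-Velarde and Bullo [4] proposed a game in which agents are rewarded for their links and their rank, and pay a management cost that collaborators can share. When links need no consent, its equilibria are chains of teams. The authors observed that suitable rewards make pyramids stable, and they studied the convergence of a random better-response process when each promotion is worth at least of order $n$. They also posed the problem of describing the networks that this process forms, and proposed efficiency and the comparison of flat and steep hierarchies as further topics. The equilibrium conditions cannot settle the question of shape. For a fixed linear reward whose slope exceeds the reward per link, they allow every profile of team sizes in which all teams exceed a constant times $\sqrt n$.

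The use of dynamics to choose among stable networks [10] goes back to Bala and Goyal [2], Watts [13], and Jackson and Watts [9]. Closest in spirit to our work is the result of Watts that, in the connections model, a large population can be unlikely to reach an efficient stable star. König, Tessone and Zenou [11] describe the nested networks formed by a centrality-based process. Hierarchical and core-periphery equilibria also occur in games of information acquisition [8] and of centrality maximization [1, 12]. In those games an agent is not paid for her level in the network. We know of no earlier result on the typical shape of the networks formed in the game of [4].

Two of our tools come from combinatorics. The idea that a sparse random set of comparisons nearly sorts a population, whatever their outcomes, is familiar from parallel sorting [3]. We implement it with the bipartite Dilworth theorem [5, 6, 7]. Our setting has two further difficulties: links can be severed, and they can close cycles.

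### 1.1 Contributions

All our theorems concern non-consensual agents and large $n$, and the dynamic ones assume uniform selection of pairs.

The first contribution is a selection law (Theorem 4.1). With bounded reward increments, stability forces a team with $m$ agents beneath it to have at least about $m^{1/2}$ members. We show that the dynamics, started from any sparse network, forces about $m^{7/6}$. Since $7/6>1$, every level with more than a certain power of $\log n$ agents beneath it outnumbers all of them together. Thus pyramids do not form, and an initial pyramidal tree does not survive.

The second contribution is that the law is sharp over sparse initial networks, provided that the reward increments exceed the reward per link by a fixed margin (Theorem 4.3). For linear rewards, the slope at which a sparse initial network can first keep a positive fraction of the agents out of the top level is $n^{1/7}$, up to logarithmic factors.

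The third contribution concerns efficiency (Corollary 4.2). Under both assumptions on the increments, an equilibrium reached from a sparse network has, with high probability, asymptotically the largest total utility of any equilibrium. This is twice the smallest.

Our bounds hold at all sufficiently late steps, so we neither assume nor prove convergence. We do not prove that the empty initial network attains them; it may lead to a still flatter outcome. The powers of $\log n$ have not been optimized, and the results are purely asymptotic.

### 1.2 Notation and preliminary modeling

A network on $N=\{1,\dots,n\}$ is a set $G$ of ordered pairs $ij$ with $i\ne j$. We write $i\to j$, and say that $i$ *reaches* $j$, if there is a directed path from $i$ to $j$, possibly of length zero. For sets, $A\to B$ means that every member of $A$ reaches every member of $B$. Two agents are *comparable* if one reaches the other.

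A *team* is a strongly connected component. A team $A$ is *below* a different team $B$ if $A\to B$. The *level* $\ell_i(G)$ is the largest number of teams in a chain below the team of $i$. We write $q_\ell$ for the number of agents at level $\ell$, and $m_\ell=q_0+\dots+q_{\ell-1}$ for the number beneath it. Only occupied levels are considered.

Throughout, $L=\log n$. A network is *sparse* if every set $A\subseteq N$ spans at most $L|A|$ edges. For large $n$ this includes the empty network, all trees, and all networks of bounded degree. An event holds *with high probability* if its probability is $1-o(1)$, and *with overwhelming probability* (w.o.p.) if it is $1-n^{-\omega(1)}$.

## 2 Model and game

### 2.1 Utility definition

We recall the model of [4]. Agent $k$ is a *subordinate* of $i$ if $ki\in G$ and $ik\notin G$. She is a *collaborator* of $i$ if both edges are present. For $k\neq i$ let
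$$P_i(G,k)=\{i\}\cup\{l : il,\ li,\ kl\in G\}.$$

**Definition 2.1 (Utility function).** Given $\gamma,c>0$ and a nonnegative increasing function $H$, the utility of agent $i$ is
$$u_i(G)=\gamma\,|\{j: ij\in G\}|+H(\ell_i(G))-c\sum_{k\text{ subordinate of }i}\frac1{|P_i(G,k)|}.$$

We use two conditions on the reward increments, each for $0\le\ell\le n-2$:
$$H(\ell+1)-H(\ell)\le c\lambda,\qquad\text{where }\lambda\ge1,\tag{1}$$
$$H(\ell+1)-H(\ell)\ge \gamma+c\mu,\qquad\text{where }\mu>0.\tag{2}$$
The parameters may depend on $n$. The game is *regular* if both conditions hold and $\gamma,c,H,\lambda,\mu$ do not depend on $n$. An example is $H(\ell)=h\ell$ with $h>\gamma$.

### 2.2 Game formulation and solution concept

Each agent controls her outgoing edges. A network is an *equilibrium network* if adding or severing any one edge $ij$ strictly lowers $u_i$. We call a pair $ij$ *attractive* in $G$ if $u_i(G+ij)>u_i(G-ij)$, whether or not $ij\in G$.

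## 3 Static Analysis

We first compute the value of a link. The proofs for this section are in Appendix B.

**Lemma 3.1 (Value of a link).** Let $G^-=G-ij$ and $G^+=G+ij$, and call $d=\ell_i(G^-)-\ell_i(G^+)$ the *drop* of $ij$. Then
$$u_i(G^+)-u_i(G^-)=\gamma+c\sigma-\big[H(\ell_i(G^-))-H(\ell_i(G^+))\big].$$
Here $\sigma=0$ if $ji\notin G$. Otherwise, with $\pi_k=|P_i(G^-,k)|$,
$$\sigma=\frac1{\pi_j}+\sum_{k:\ ki,kj\in G,\ ik\notin G}\frac1{\pi_k(\pi_k+1)}.\tag{3}$$
Moreover:

1. If in $G^-$ the team of $j$ is not below the team of $i$, then $d=0$ and $ij$ is attractive.
2. Otherwise, $d+1$ is at most the number of teams $X$ of $G^-$ with $j\to X\to i$. Equality holds if the teams of $G^-$ are totally ordered.

A *sequential hierarchy* is a network in which $ij$ is an edge exactly when $\ell_i\le\ell_j$. It is a *pyramid* if $q_0>q_1>\cdots$ and it has at least two levels. The next statement is essentially a consequence of [4, Theorem 3.1], and serves as our benchmark.

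**Proposition 3.2 (Range of the equilibria).** In a regular game, every equilibrium network is a sequential hierarchy with $q_\ell\ge\sqrt{m_\ell/(2\lambda)}$ and with $O(\sqrt n)$ levels. Its total utility is
$$\sum_i u_i=\frac\gamma2\Big(n^2+\sum_\ell q_\ell^2\Big)+O(n^{3/2}).\tag{4}$$
Conversely, there is a constant $C$ such that every sequential hierarchy with all $q_\ell\ge C\sqrt n$ is an equilibrium network. In particular, there are pyramidal equilibria with $\Theta(\sqrt n)$ levels, each of size $\Theta(\sqrt n)$.

## 4 Dynamic Analysis

**Definition 4.1 (Network formation process).** Start from $G(0)=G_o$. At each step, select an ordered pair $ij$ of distinct agents, uniformly and independently. Agent $i$ adds or severs $ij$ if doing so does not lower her utility.

This is the process of [4] with uniform selection. Our proofs do not depend on how ties are broken.

**Problem (Equilibrium selection).** Which of the shapes allowed by Proposition 3.2 does a large population form?

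The proofs of the following results are in Appendix C.

**Theorem 4.1 (The 7/6 law).** Assume (1), and let $G_o$ be sparse. With overwhelming probability, at every step $t\ge n^2$, every level of $G(t)$ satisfies
$$q_\ell\ \ge\ \frac{(m_\ell/\lambda)^{7/6}}{L^{16}}.\tag{5}$$
Each level for which the right-hand side exceeds $1$ is a single team.

**Corollary 4.2 (Shape and efficiency).** On the event of Theorem 4.1, the following hold for large $n$ at every step $t\ge n^2$.

1. At most $\lambda n^{6/7}L^{14}$ agents lie beneath the top level. This is $o(n)$, for example, when $H(\ell)=h\ell^\rho$ with fixed $h,c>0$ and $0<\rho<8/7$.
2. Suppose that $\lambda$ is bounded. Every level with $m_\ell\ge L^{103}$ has $q_\ell>m_\ell$, and there are at most $\log_{7/6}\log n$ such levels. Hence the highest $1+\log_{7/6}\log n$ levels contain all but at most $L^{103}$ agents.
3. If the game is regular and $G(t)$ is an equilibrium network, then its total utility is $(1+o(1))\gamma n^2$. Over all equilibrium networks, the maximum is $(1+o(1))\gamma n^2$ and the minimum is $(\frac12+o(1))\gamma n^2$.

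**Theorem 4.3 (Sharpness).** Assume (2) with $\mu\ge\mu_0$, where $\mu_0>0$ is fixed.

1. There is an initial network of bounded degree from which, with high probability, at every step at least
$$\tfrac12\min\{n/2,\ \mu n^{6/7}/L^{22}\}$$
agents lie beneath the top level.
2. If the game is regular, there is an initial network of bounded degree from which, with high probability, the following holds at every step. Each level with $m_\ell\ge L^{401}$ satisfies $q_\ell\le m_\ell^{7/6}L^{26}$, and there are at least $(1-o(1))\log_{7/6}\log n$ such levels.

**Remark 4.4 (Interpretation of the exponent).** The following heuristic guides both proofs. Suppose that a fraction $p$ of all pairs has been selected. Two agents with $m$ agents beneath them then have about $p^2m$ common subordinates. To share the cost of these, a supervisor will give up about $D=p^2m/\lambda$ levels and make a subordinate her collaborator. This merges everyone between them into one team.

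Among $D$ consecutive agents, about $(pD)^2$ pairs have been selected in both directions. Merging therefore becomes widespread at the latest when $pD\approx1$, that is, at $p\approx(\lambda/m)^{1/3}$. In a team of size $s$, each subordinate is already shared about $p^3s$ ways. A further collaborator then saves only $cp^2m/(p^3s)^2$. This pays for one lost level until $s\approx p^{-7/2}=(m/\lambda)^{7/6}$.

Teams thus merge while the network is still thin and help is scarce. By the time smaller teams would be stable, no single agent can undo the mergers.

**Remark 4.5 (Flat and steep hierarchies).** Fix $\gamma$ and $c$, and let $H(\ell)=h\ell$ with $h=h(n)\ge\gamma+c\mu_0$. By the two theorems, the largest number of agents that a sparse initial network can keep beneath the top level is $\min\{n,hn^{6/7}\}$, up to logarithmic factors. This becomes a positive fraction of the population at $h\approx n^{1/7}$.

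**Remark 4.6 (Role of the assumptions).** Some restriction on $G_o$ is necessary, because the process never leaves the pyramids of Proposition 3.2. The absence of consent is also necessary. Suppose that all increments exceed $\gamma+c$, and that the receiver of a new link may refuse it. Then the directed path, which has $n$ levels, is stable. A forward link costs its receiver $c$, a backward link has $d\ge1$ and $\sigma\le1$, and severing a link loses $\gamma$.

## 5 Conclusion

Pyramids are stable in every regular game with many agents. However, when non-consensual agents meet uniformly and start with few links, nearly all of them end up at the top. Shared management costs drive this collapse, and the exponent $7/6$ is the exact limit of what a sparse initial design can do to resist it. An explanation of pyramids within this model must therefore use consent, faster-growing rewards, non-uniform meetings or a denser initial structure.

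Three questions remain. The first is the exact exponent for the empty initial network. The second is the arrangement of the lowest polylogarithmically many agents. The third is the typical shape formed by consensual agents.

## Appendix A. Basic tools

We take $n$ large and omit rounding where it is immaterial. Intervals of agents are sets of consecutive integers. All w.o.p. estimates are uniform, so polynomially many of them may be combined.

For a sum $X$ of independent indicators we use the Chernoff bounds
$$\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8},\qquad \Pr(X\ge x)\le2^{-x}\quad\text{for }x\ge6\,\mathbb EX.$$

We also use two standard facts about counting processes. The expected number of jumps is the expected integral of the rate. Processes with no common jumps and with rates at least $\rho$ can be thinned to independent Poisson processes of rate $\rho$.

**Theorem A.1** ([5, 6]; the case of two sets in [7, Theorem 1]). There is a constant $\kappa>0$ such that every partially ordered set with a sufficiently large number $k$ of elements has disjoint subsets $A,B$ of one of two kinds:

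- $|A|,|B|\ge\kappa k$, and every element of $A$ is less than every element of $B$;
- $|A|,|B|\ge\kappa k/\log k$, and no element of $A$ is comparable with an element of $B$.

## Appendix B. Proofs for the Static Analysis section

**Proof of Lemma 3.1.** If $ji\notin G$, the edge $ij$ changes neither the subordinates nor the collaborators of $i$. If $ji\in G$, it turns $j$ into a collaborator. This removes the cost $c/\pi_j$, and replaces $\pi_k$ by $\pi_k+1$ for each other subordinate $k$ with $kj\in G$. This gives (3).

Levels depend only on reachability. If $i\to j$ in $G^-$, reachability does not change. If $j\not\to i$, the agents that reach $i$ and the edges among them do not change. This proves part 1.

In the remaining case, the teams $X$ with $j\to X\to i$ merge and the other teams stay as they are. Take a longest chain ending at the team of $i$. Its unmerged members still form a chain below the merged team, which gives the bound in part 2. If the teams are totally ordered, this chain contains all the teams below that of $i$, and equality follows. ∎

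**Proof of Proposition 3.2.** In an equilibrium every attractive pair is an edge. By Lemma 3.1, $ij$ can then be absent only if the team of $j$ is below that of $i$. So the network is a sequential hierarchy.

In a sequential hierarchy, let $i$ have level $\ell$ and let $j$ have a lower level. Then (3) gives
$$\sigma\le\frac1{q_\ell}+\frac{m_\ell-1}{q_\ell(q_\ell+1)}=\frac{q_\ell+m_\ell}{q_\ell(q_\ell+1)},$$
with equality if $j$ has level $\ell-1$. Stability forces this quantity to be less than $\lambda$, so $m_\ell\le2\lambda q_\ell^2$. Hence $\sqrt{m_{\ell+1}}-\sqrt{m_\ell}$ is bounded below by a positive constant, and there are $O(\sqrt n)$ levels.

There are $(n^2+\sum q_\ell^2)/2-n$ edges. The hierarchical rewards and the total cost $c\sum m_\ell$ are both $O(n^{3/2})$. This proves (4).

Conversely, suppose that all $q_\ell\ge C\sqrt n$, with $C$ large. Then $\sigma<\mu$ for every absent pair, so adding it lowers utility. Every edge $ij$ can be bypassed through a third agent in the team of $i$, so it is attractive. To obtain a pyramid, take $k=\lfloor\varepsilon\sqrt n\rfloor$ with $\varepsilon$ small, and choose $k$ distinct sizes within $k$ of $n/k$ that sum to $n$. ∎

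## Appendix C. Proofs for the Dynamic Analysis section

From now on time is continuous. Each ordered pair has an independent Poisson clock of rate $1$, and is selected when its clock ticks. The sequence of selections is that of Definition 4.1. Let $R(t)$ consist of $G_o$ and the pairs that have ticked by time $t$, so that $G(t)\subseteq R(t)$.

A set $F$ of edges is *locked* if $i\to j$ in $F-ij$ for every $ij\in F$. By Lemma 3.1, no edge of a locked subset of $G(t)$ is ever severed. A union of locked sets is locked, so $G(t)$ has a largest locked subset, which grows with $t$. We call its strong components *cores*.

A network is *$(m,s)$-layered* if it has a strong component $S_0$ with three properties:

- every agent is comparable with $S_0$;
- fewer than $m$ agents are below $S_0$;
- the components above $S_0$ are totally ordered, and each has at least $s$ agents.

Adding edges preserves this property. Indeed, the components above the enlarged $S_0$ are unions of components that were above it before, and no new agent comes to lie below it.

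### C.1 The 7/6 law

**Proposition C.1.** Under the assumptions of Theorem 4.1, let $m\le n$ and put
$$p=(\lambda L^{13}/m)^{1/3},\qquad s=p^{-7/2}.$$
If $p\le1/14$, then w.o.p. the largest locked subset of $G(7p)$ is $(m,s)$-layered.

**Proof.** Put
$$T=7p,\qquad w=\lceil L^2/p\rceil,\qquad D=\lceil L^4/p\rceil,\qquad b=\lceil1/p\rceil.$$
Note that $T\le1/2$ and $bD=o(m)$. We divide $[0,T]$ into seven rounds of length $p$.

*Edge counts.* W.o.p., all sets $A,B\subseteq N$ satisfy
$$|R(T)\cap(A\times B)|=O\big(p|A||B|+L^2(|A|+|B|)\big),\tag{6}$$
$$|\{xy\in A\times B: xy,yx\in R(T)\}|=O\big(p^2|A||B|+L^2(|A|+|B|)\big).\tag{7}$$
By sparsity, the pairs joined by an edge of $G_o$ contribute $O(L(|A|+|B|))$. For the other pairs, use the Chernoff bound and the fact that there are at most $n^{|A|+|B|}$ choices of sets of given sizes.

*Durable edges.* Let $Q(t)$ be the set of edges of $G(t)$ whose clocks do not tick in $(t,T]$. We call these edges *durable*. The network $Q(t)$ increases with $t$, and we write $\Rightarrow$ for reachability in it.

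Let the history at time $t$ consist of the ticks up to $t$ and the networks $Q(u)$ for $u\le t$. Given this history, the futures of the clocks are independent. The clock of a pair outside $G(t)$ is unconditioned, and the clock of a pair in $G(t)\setminus Q(t)$ is conditioned to tick in $(t,T]$. The last tick before $T$ therefore occurs at rate $e^{-(T-t)}$ in the first case, and at rate $e^{-(T-t)}/(1-e^{-(T-t)})$ in the second. Thus *every attractive pair outside $Q$ becomes durable at rate at least $1/2$.*

This has two consequences.

- **(F1)** Let a set $Y$ of pairs be determined at the start of a round. Consider the event that $Y$ has no durable pair at the end of the round, although at least $k$ of its pairs were attractive at every moment. Its probability is at most $e^{-kp/2}$.
- **(F2)** Consider the pairs $xy$ with $x\Rightarrow y$ at the start of a round. At the end of the round, $Q$ contains a random subset of them that includes each independently with probability $p/4$.

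For (F2), observe that such a pair is attractive until it becomes durable, by Lemma 3.1.

**Round 1: large sets become adjacent.** Call $\{x,y\}$ *critical* if neither $xy$ nor $yx$ is attractive. By Lemma 3.1, $x$ then reaches $y$ in $G$ but not in $G-xy$, and likewise with $x$ and $y$ exchanged. So both edges are present and neither can be bypassed. Consequently the critical pairs form a forest.

Between two disjoint sets of size $w$ there are thus always at least $w^2-2w$ attractive pairs. Apply (F1) and a union bound over at most $n^{2w}$ choices. W.o.p., from time $p$ on,
$$\text{any two disjoint sets of size }w\text{ are joined by a durable edge.}\tag{8}$$

**Round 2: the agents are nearly sorted.** Turn $\Rightarrow$ into a partial order by ordering each strong component of $Q$ linearly. For a set $X$ with $|X|\ge D/12$, property (8) excludes the second alternative in Theorem A.1. So some member of $X$ reaches $\kappa|X|$ of its members, and some member is reached from $\kappa|X|$ of them.

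Fix an agent $x$. Let $I$ be the current set of agents incomparable with $x$ in $Q$, and suppose that $|I|\ge D/3$. Call $z\in I$ *central* if it reaches at least $\kappa|I|/4$ members of $I$ and is reached from at least as many. By the previous paragraph, fewer than $|I|/4$ members fail each of these two conditions. So at least half of $I$ is central.

The agents $z\in I$ for which $\{x,z\}$ is critical are pairwise incomparable in $Q$, because $z\Rightarrow z'$ would give a bypass of $xz'$. By (8) there are fewer than $2w$ of them. Hence a durable edge between $x$ and a central agent appears at rate at least $(D/6-2w)/2\ge D/15$.

Whatever its direction, such an edge removes at least a fraction $\kappa/4$ of $I$. After $O(L)$ such events we have $|I|<D/3$. Since $pD\ge L^4$, w.o.p. every agent is incomparable with fewer than $D/3$ others at time $2p$.

Renumber the agents along a linear extension of the partial order at time $2p$. If $y\ge x+D$, some agent between $x$ and $y$ is comparable with both, so $x\Rightarrow y$. Divide $N$ into consecutive *blocks* $B_1,\dots,B_r$ with sizes between $D$ and $2D$. Then
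$$B_a\Rightarrow B_f\qquad\text{whenever }f\ge a+2.\tag{9}$$

**Round 3: common subordinates.** By (F2) and the Chernoff bound, the following hold w.o.p. from time $3p$ on.

- **(E1)** If $f\ge a+2$, each agent of $B_f$ receives at least $pD/8$ durable edges from $B_a$.
- **(E2)** For all $i,j>m/2$, at least $p^2m/200$ agents $k\le m/4$ have $ki,kj\in Q$.

*Claim.* Let $3p\le t\le T$ and $i,j>m/2$, with $ji\in Q$ and $ij\notin Q$. Let $z$ be the number of collaborators of $i$, and let $d$ be the drop of $ij$. Then $ij$ is attractive in each of the cases
$$(\alpha)\quad z=O(D),\ d=O(D);\qquad\qquad(\beta)\quad z=O(p^2s+L^2),\ d\le1.$$

To prove this, we may assume by Lemma 3.1 that $i\not\to j$ in $G-ij$. Let $K$ be the set of agents given by (E2). No $k\in K$ has $ik\in G$, so all of them occur in (3).

Apply (6) to $K$ and the set of collaborators of $i$. Since $|K|\ge L^2/p$, the mean of $\pi_k$ over $K$ is $O(L^2+pz)$. By convexity,
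$$\sigma=\Omega\Big(\frac{p^2m}{(L^2+pz)^2}\Big)=\Omega\Big(\frac{\lambda L^{13}}{p\,(L^2+pz)^2}\Big).$$
This is $\Omega(\lambda LD)$ in case $(\alpha)$. In case $(\beta)$ it is $\Omega(\lambda L^9)$, because $p^3s=p^{-1/2}$. In both cases $\sigma\ge\lambda d$, and the claim follows from (1).

In each of the next three rounds we specify target sets $Y$. We show that, as long as $Y\cap Q=\emptyset$, at least $L^2/p$ pairs of $Y$ are attractive. By (F1), w.o.p. every target set then contains a durable pair at the end of its round.

**Round 4: blocks fuse.** Call a collection of blocks *fused* if its union lies in one strong component of $Q$. By (9), a durable edge from $B_f$ to $B_a$ fuses $B_{a+2},\dots,B_{f-2}$.

For each $a\le r-5$ with $B_{a-2}\subseteq(m/2,n]$, take
$$Y=\big((B_{a+3}\cup B_{a+5})\times B_{a-2}\big)\ \cup\ \big(B_{a+b+11}\times B_{a+7}\big),$$
where blocks of index greater than $r$ are empty. At any moment, one of three cases holds.

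- Some $u\in B_{a+5}$ has a collaborator $v$ in a block of index at most $a-4$. Then $B_{a+3}\Rightarrow u$ and $v\Rightarrow B_{a-2}$. So all pairs of $B_{a+3}\times B_{a-2}$ are attractive.
- Some $u\in B_{a+5}$ has a collaborator $v$ in a block of index at least $a+b+13$. Then $B_{a+b+11}\Rightarrow v$ and $u\Rightarrow B_{a+7}$. So all pairs of $B_{a+b+11}\times B_{a+7}$ are attractive.
- All collaborators of members of $B_{a+5}$ lie in $B_{a-3}\cup\dots\cup B_{a+b+12}$.

In the third case, (7) shows that at least half of the agents $i\in B_{a+5}$ have $O(p^2bD+L^2b)=O(D)$ collaborators. Let $j\in B_{a-2}$. By (9), any team of $G-ij$ strictly between those of $j$ and $i$ lies in $B_{a-3}\cup\dots\cup B_{a+6}$. So $d=O(D)$. By (E1) and $(\alpha)$, at least $pD^2/16$ pairs of $Y$ are attractive. In all three cases the number of attractive pairs exceeds $L^2/p$.

Call $a$ a *break* if $B_a,B_{a+1}$ are not fused at time $4p$. For the indices $a$ considered above, we have shown that w.o.p.
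$$\text{if }a\text{ is a break, then }B_{a+9},\dots,B_{a+b+9}\text{ exist and are fused.}\tag{10}$$

**Round 5: the gaps are absorbed.** A *run* is the union of $b+1$ consecutive fused blocks in $(m/2,n]$. A strong component of $Q$ is *large* if it contains a run.

Suppose that an agent $x\ge3m/4$ is not in a large component at time $4p$, and let $B_f$ be her block. There is then a break $a\in[f-b,f-1]$. By (10), none of $a-b-8,\dots,a-9$ is a break. So
$$J=B_{a-b-8}\cup\dots\cup B_{a-8}$$
is a run. All blocks involved lie above $m/2$, since $bD=o(m)$.

If $a\le r-5$, then $I=B_{a+9}\cup\dots\cup B_{a+b+9}$ is also a run, and $f\le a+8$ because $x\notin I$. If $a>r-5$, put $I=\emptyset$. In both cases $x$ lies in the *gap* $B_{a-7}\cup\dots\cup B_{a+8}$, which has at most $32D$ agents. In $Q$, every agent before the gap reaches $J$, we have $J\Rightarrow x\Rightarrow I$, and $I$ reaches every agent after the gap.

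Take $Y=(\{x\}\times J)\cup(I\times\{x\})$. Any durable pair in $Y$ puts $x$ into a large component. Again there are three cases.

- If $x$ has a collaborator before the gap, all but at most one of the pairs in $\{x\}\times J$ are attractive.
- If $x$ has a collaborator after the gap, then $I\ne\emptyset$, and all but at most one of the pairs in $I\times\{x\}$ are attractive.
- Otherwise $x$ has at most $32D$ collaborators, and each pair $xj$ with $j\in J$ has drop at most $32D+1$. By (E1) and $(\alpha)$, at least $bpD/8\ge D/8$ of these pairs are attractive.

Thus w.o.p. every agent $x\ge3m/4$ lies in a large component at time $5p$.

**Round 6: large components merge.** Let $S_0$ be the component of agent $\lceil7m/8\rceil$ in $Q(5p)$. All agents $x<3m/4$ reach it, and large components are pairwise comparable by (9). So every agent is comparable with $S_0$, and fewer than $m$ agents are below it. The components above it are large and form a chain $S_1\Rightarrow\dots\Rightarrow S_k$.

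Fix $a\ge1$ with $|S_a|<s$. Let $f$ be the least index with $|S_a\cup\dots\cup S_f|\ge s$, and take
$$Y=\big((S_a\cup\dots\cup S_k)\times S_{a-1}\big)\ \cup\ (S_f\times S_a).$$
If there is no such $f$, omit the second part. Let $\Gamma$ be the current team of $G$ that contains $S_a$.

Suppose that $\Gamma$ contains $S_{a-1}$. A shortest path in $G$ from $S_a$ to $S_{a-1}$ uses at most one pair of $S_a\times S_{a-1}$. All other such pairs can be bypassed, so at least $D^2-1$ are attractive. The same argument applies to $S_f\times S_a$ if $\Gamma$ contains $S_f$.

Otherwise $\Gamma\subseteq S_a\cup\dots\cup S_k$ and $|\Gamma|<s$. By (7), at least half of the members of $\Gamma$ have $O(p^2s+L^2)$ collaborators. Every agent either reaches $S_{a-1}$ or is reached from $S_a$, so each pair in $\Gamma\times S_{a-1}$ has drop at most $1$.

No member of $\Gamma$ reaches $S_{a-1}$. By (9), each therefore lies at least two blocks after the first block of a run in $S_{a-1}$. By (E1) and $(\beta)$, at least $|\Gamma|pD/16\ge L^2/p$ pairs of $Y$ are attractive.

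Hence w.o.p., for every $a\ge1$, the component of $S_a$ in $Q(6p)$ either contains $S_{a-1}$ or has at least $s$ agents. Apply this to the lowest $S_a$ in each component above that of $S_0$. It follows that $Q(6p)$ is $(m,s)$-layered.

**Round 7: locking.** Let $S$ be the component of $S_0$ in $Q(6p)$, or a component above it. Then $p|S|\ge L^4$. By (F2), w.o.p. the following hold at time $7p$:

- every agent outside $S$ that reached $S$ in $Q(6p)$ has two edges into $S$;
- every nonempty proper subset $X$ of $S$ sends two edges to $S\setminus X$.

For the second statement, put $g=\min\{|X|,|S\setminus X|\}$. There are at most $2n^g$ such sets, and each fails with probability $e^{-\Omega(gL^4)}$.

Thus each $S$ remains strongly connected after any one edge is removed. The edges inside the sets $S$, together with the pairs of edges into them, form a locked $(m,s)$-layered network. ∎

**Proof of Theorem 4.1.** Apply Proposition C.1 to every admissible $m$. W.o.p. all its conclusions hold from continuous time $1/2$ on, and at most $n^2$ steps occur before that time.

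Consider a level $\ell\ge1$ at a later time, and take $m=m_\ell$. If $p>1/14$, the right-hand side of (5) equals $p^{-7/2}L^{-5/6}$, which is less than $1$. If $p\le1/14$, the network is $(m,s)$-layered. The level of $S_0$ has fewer than $m$ agents beneath it, so level $\ell$ is one of the teams above $S_0$. Therefore
$$q_\ell\ge s=(m_\ell/\lambda)^{7/6}L^{-91/6},$$
which implies (5). ∎

**Proof of Corollary 4.2.** Part 1 is (5) for the top level, combined with $q_\ell\le n$. For $H(\ell)=h\ell^\rho$ we may take $\lambda=O(1+n^{\rho-1})$.

For bounded $\lambda$, (5) gives $q_\ell\ge m_\ell^{7/6}/L^{17}$. This exceeds $m_\ell$ when $m_\ell\ge L^{103}$. It also gives
$$m_{\ell+1}/L^{102}\ge(m_\ell/L^{102})^{7/6}.$$
If $k$ levels have $m_\ell\ge L^{103}$, then $(7/6)^k\log L\le\log n$. This proves part 2.

Part 3 follows from part 1, formula (4), and the pyramids of Proposition 3.2. The complete network is an equilibrium that attains the stated maximum. ∎

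### C.2 Sharpness

A *ladder* is built as follows. Divide $N$ into intervals of at least three agents, called *rings*. Put a cycle of two-way edges on each ring, and two edges from each ring to the next. A ladder is locked and has bounded degree.

Start the process from a ladder. Every pair $xy$ with $x<y$ is then always attractive. A *cut* is a number $x$, with $1\le x<n$, such that no edge goes from $(x,n]$ to $[1,x]$. The teams are the intervals between cuts, and every cut is one of the initial cuts.

A *merger* is the addition of an edge $ij$, with $j<i$, across $d\ge1$ cuts. By Lemma 3.1 and (2), a merger requires
$$ji\in G\qquad\text{and}\qquad\sigma\ge\mu d.\tag{11}$$

We will place a buffer of small rings beneath a large ring. The buffer lasts long enough for the members of the large ring to acquire collaborators, after which they no longer wish to merge downward. Implied constants may now depend on $\mu_0$.

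**Lemma C.2 (A permanent barrier).** Let $S=(m,m+q]$ be a ring of the initial ladder, and let $(m/2,m]$ be a union of rings of size three. Put $\nu=m/\mu$, and assume that
$$m\ge L^{300},\qquad\mu_0\le\mu\le\sqrt m,\qquad\max\{m,\ \nu^{7/6}L^{25}\}\le q\le m^2.$$
Let $U=(m,m']\supseteq S$ with $|U|\le4q$. Assume that w.o.p., at time $t_0=L^5q^{-1/3}$, the core of each agent of $U$ contains at least $q$ agents greater than $m$.

Let $\zeta$ be the first time at which an edge goes from $(m',n]$ to $[1,m]$. With probability $1-O(1/L)$, there is a cut in $[3m/4,m]$ at all times $t<\zeta$.

**Proof.** In this proof put $\bar t=\min\{t,1\}$ and
$$p=\nu^{-1/3}L^{-4},\qquad\tau=\frac p{2\lceil L\rceil},\qquad\Pi(t)=\max\{1,\ \bar t^{\,3}q/L^{16}\},$$
$$D(t)=L^3(1+t^2\nu),\qquad W(t)=L^3D(t),\qquad W=W(p).$$
Since $\nu\ge L^{150}$, we have $pW\le2L^{-6}$.

Let $x(t)\le m$ be the number of agents below the team of $S$. The agents in $(x(t),m]$ are *absorbed*, and an increase of $x(t)$ is a *split*. An agent is *mature* at time $t$ if she belongs to $U$ or was absorbed by time $\min\{t,p\}-\tau$.

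**Step 1: estimates on the clocks.** W.o.p. the following hold.

- **(a)** At all times, any two agents have $O(\bar t^{\,2}m+L^2)$ common in-neighbors in $[1,m]$.
- **(b)** For $t\le p$, each agent has $O(tq+L^2)$ out-neighbors in $U$, and at most $L^2$ in-neighbors in any interval of length $W$.
- **(c)** For $t\le p$, each subinterval of $(m/2,m]$ of length at most $3W$ contains at most $L^2$ pairs $j<i$ from different rings with $ij,ji\in R(t)$.
- **(d)** Before the first split, every mature agent $i$ has $|P_i(G(t),k)|\ge\Pi(t)$ for all $k\le x(t)$. If she is absorbed, she also receives at least two edges from $S$.

Statements (a)–(c) are Chernoff bounds for $R(t)$, applied at time $p$ and at dyadic times between $1/n$ and $1$. In (c) the mean is $O(p^2W^2+pW)=o(1)$.

For (d), first let $i\in U$. If $t\le2t_0$, then $\Pi(t)=1$ and there is nothing to prove. Otherwise consider the agents $l>m$ in the core of $i$ at time $t_0$. Each $l$ for which $il$, $li$ and $kl$ all tick in $(t_0,\bar t\,]$ belongs to $P_i(G(t),k)$. The number of these is binomial with mean $\Omega(\bar t^{\,3}q)=\Omega(L^{15})$, and the Chernoff bound applies.

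Now let $i$ be mature and absorbed. The interval from her absorption to $\bar t$ has length at least $\max\{\tau,\tau\bar t/p\}$. Each $l\in S$ for which $il$, $li$ and $kl$ all tick in this interval belongs to $P_i(G(t),k)$, since severing $li$ would be a split. For a fixed interval of such a length, the number of these $l$ is binomial with mean $\Omega(\bar t^{\,3}q/L^3)$. This mean is also $\Omega(\tau^3q)=\Omega(L^{10})$. A union bound over intervals whose endpoints are multiples of $\tau/3$ proves (d).

**Step 2: possible drops.** Consider a merger $ij$ at time $t$ with $j\le x(t)$. All in-neighbors of $j$ lie in $[1,x(t)]$. By (3), (11) and (a),
$$d\le D(t).\tag{12}$$
If $i$ is mature and there has been no split, then (d) gives
$$\mu d\le\sigma\le\frac1{\Pi(t)}+\frac{O(\bar t^{\,2}m+L^2)}{\Pi(t)^2}.\tag{13}$$
Either $1/\Pi\le\mu/2$, or $1/\Pi\le2/(\mu_0\Pi^2)$. In both cases (13) yields
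$$d\le D(t)/\Pi(t)^2.\tag{14}$$
For $t\ge p/2$ we have $\Pi(t)\ge\nu^{1/6}/(8L^3)\ge L^{21}$ and
$$\frac{\bar t^{\,2}m}{\Pi(t)^2}\le\frac{16L^{32}m}{p^4q^2}\le\frac{16\mu}{L^2}.$$
The right-hand side of (13) is then $o(\mu)$. So, *from time $p/2$ until the first split, no mature agent makes a merger with $j\le x(t)$.*

**Step 3: the buffer keeps most of its cuts.** We follow a *zone* $(y,x]$, where $x=x(t)$ and initially $y=m/2$. A merger $ij$ is

- *inner* if $y<j<i\le x$;
- *lower* if $j\le y<i\le x$, in which case we reset $y$ to $i$;
- *upper* if $j\le x<i$.

Only upper mergers decrease $x$. Stop the process at the earliest of $p$, $\zeta$, the first split, the first failure of (a)–(d), and the first time that $x-y<m/4$. All counts below refer to the stopped process and exclude a move at time $\zeta$.

We claim that each interval of $W(t)$ agents in $(m/2,m]$ contains at most $W(t)/L$ initial cuts that were first crossed by an inner merger by time $t$. Only inner mergers have crossed cuts inside the current zone. So the claim implies that
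$$\text{each interval of }W(t)\text{ agents in the zone contains at least }W(t)/4>D(t)\text{ cuts.}\tag{15}$$

We prove the claim by induction over the mergers. By (12) and (15), the next inner merger has length less than $W(t)$, as all earlier ones do. The inner mergers that cross cuts of a given interval therefore lie within an interval of length $3W$. By (11) and (c), they use at most $L^2$ distinct pairs. Each pair crosses new cuts only once, and then crosses at most $D(t)$ of them. Since $L^2D(t)=W(t)/L$, the claim follows.

By (12) and (15), a lower merger has $i\le y+W$. Likewise, an upper merger has $j>x-W(t)$ and absorbs at most $W$ agents.

**Step 4: the zone shrinks little.** By (b), each agent has at most $2L^2m/W$ in-neighbors in $[1,m]$. So lower mergers occur at rate at most $2L^2m$. The expected total increase of $y$ is at most $2L^2mWp=O(m/L^4)$.

Let $A$ be the number of agents absorbed, and let $K$ be the total number of cuts crossed by upper mergers. Every initial cut among the absorbed agents has been crossed, and it was first crossed by an inner or an upper merger. The claim in Step 3 therefore gives $A\le4K+W$.

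By (11) and (b), an absorbed agent makes upper mergers at rate at most $L^2$. The agents of $U$ together make them at rate $O(W(t)(tq+L^2))$. Using (12) and (14), we obtain
$$\mathbb EK\le pL^2D(p)\,\mathbb EA+O(L^9)\int_0^p\frac{(1+t^4\nu^2)(tq+L^2)}{\Pi(t)^2}\,dt.$$
The part of the integral with $t\le q^{-1/3}$ is $O(q^{1/3}+\nu^2/q)$. The remaining part is at most
$$\frac{2L^{32}}q\int_{q^{-1/3}}^1\big(t^{-5}+\nu^2t^{-1}\big)\,dt=O\big(L^{33}(q^{1/3}+\nu^2/q)\big).$$
Our assumptions give $q^{1/3}+\nu^2/q=O(m^{5/6})=O(m/L^{50})$. Also $pL^2D(p)=o(1)$ and $W\le1/p=O(m^{1/3}L^4)$. Hence
$$\mathbb EA=O(m/L^8).\tag{16}$$
By Markov's inequality, the probability of stopping because $x-y<m/4$ is $O(L^{-4})$.

**Step 5: a split is unlikely.** Call an absorbed agent *secure* if she receives two edges from $S$, and *insecure* otherwise. Locked edges lead from $S$ to all secure agents and to all agents greater than $m$.

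Suppose that there are $k$ insecure agents. We can choose $k$ further edges, one entering each of them, which together with the locked edges let $S$ reach all absorbed agents. A split requires a tick of one of these edges, so splits occur at rate at most $k$.

An insecure agent gains edges from $S$ at rate at least $q-1$, and she loses none without a split. She is therefore insecure for an expected time of at most $2/(q-1)$. By (16), the probability of stopping because of a split is at most $2\,\mathbb EA/(q-1)=O(L^{-8})$.

**Step 6: absorption ends.** For $0\le g\le\lceil L\rceil$, let $A_g$ be the number of agents absorbed during
$$I_g=\big(p/2+(g-1)\tau,\ p/2+g\tau\big].$$
Let $g\ge1$. By Step 2, an upper merger during $I_g$ can only be made by an agent absorbed during $I_{g-1}\cup I_g$. Thus
$$\mathbb EA_g\le\tau L^2W\,(\mathbb EA_{g-1}+\mathbb EA_g).$$
Since $\tau L^2W\le L^{-4}$, it follows that $\mathbb EA_{\lceil L\rceil}\le mL^{-3L}\le1/n$.

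We now combine the steps. With probability $1-O(1/L)$, statements (a)–(d) hold, the process runs until $\min\{p,\zeta\}$ with $x\ge3m/4$ and without a split, and $A_{\lceil L\rceil}=0$. If $\zeta>p$, all absorbed agents are then mature and secure at time $p$. Security excludes a later split, and Step 2 excludes a later upper merger before $\zeta$. Hence $x(t)=x(p)\ge3m/4$ for $p\le t<\zeta$. ∎

**Proof of Theorem 4.3.**

*Part 1.* We may lower $\mu$ so that $\mu\le n^{1/7}L^{22}$, since this changes neither the validity of (2) nor the claimed bound. Let $m$ be the largest multiple of $6$ that does not exceed $\min\{n/2,\mu n^{6/7}/L^{22}\}$. Take the ladder with rings of size three on $[1,m]$ and one ring $S=(m,n]$.

Here $q=n-m\ge n/2$ and $\nu^{7/6}L^{25}\le nL^{-2/3}$. The other inequalities in Lemma C.2 follow from $m\ge n^{6/7-o(1)}$. The assumption on cores is immediate for $U=S$, and $\zeta=\infty$. So with high probability at least $3m/4$ agents stay beneath the top level forever.

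*Part 2.* Put $n_0=n$. As long as $n_k\ge L^{400}$, let $a_k$ be the largest multiple of $6$ that does not exceed $n_k^{6/7}/L^{22}$, and put $n_{k+1}=a_k/2$. Make $(a_k,n_k]$ one ring, and divide $(n_{k+1},a_k]$ into rings of size three. Once $n_k<L^{400}$, make $[1,n_k]$ one ring and stop.

We apply Lemma C.2 with $m=a_k$ and $q=n_k-a_k$. For $k=0$ take $U=S$. For $k\ge1$ take $U=(a_k,a_{k-1}]$, which has at most $2n_k\le4q$ agents. The required inequalities follow from $n_k\ge L^{400}$ and the definition of $a_k$.

To verify the assumption on cores, apply Proposition C.1 with $q$ in place of $m$. Since $\lambda$ is fixed, its conclusion holds by time $7(\lambda L^{13}/q)^{1/3}\le t_0$, with $s\ge2q$. The core of $S$ has at least $q$ agents, so it is not below the distinguished core $S_0$. Each agent of $U$ therefore lies either in the core of $S$ or in a core above $S_0$. A core above $S_0$ has at least $2q\ge q+a_k$ agents. In both cases her core contains at least $q$ agents greater than $a_k$.

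There are $O(\log L)$ values of $k$, so with high probability all the conclusions of Lemma C.2 hold. For $k=0$ we have $\zeta=\infty$. If there is always a cut in $[3a_{k-1}/4,a_{k-1}]$, then $\zeta=\infty$ for the index $k$ as well. By induction, for every $k$ there is at all times a cut $x_k\in[3a_k/4,a_k]$.

Consider a level with $m_\ell\ge L^{401}$. The last $a_k$ is less than $2L^{400}$, so there is a least $k$ with $x_k\le m_\ell$. The level is contained in $[1,2n_k]$. Hence
$$q_\ell\le2n_k=O\big(a_k^{7/6}L^{77/3}\big),$$
which is at most $m_\ell^{7/6}L^{26}$ because $a_k\le\frac43m_\ell$.

Finally, $\log n_{k+1}\ge\frac67\log n_k-23\log L$, and so $\log n_k\ge(6/7)^kL-161\log L$. Thus at least $(1-o(1))\log_{7/6}\log n$ of the cuts $x_k$ exceed $L^{401}$. Each of them is the lower boundary of a different level. ∎
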